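# A characterization of the sets whose evoluted sets have negligible boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evoluted set collects the points reached from an initial set within a given time. For one Lipschitz vector field, Boarotto, Caravenna, Rossi and Vittone gave a density condition on the initial set under which the evoluted set has Lebesgue negligible boundary. We replace it by a condition that is necessary and sufficient for negligibility at all finite positive times. The characterization holds for continuous autonomous vector fields with a unique global flow that preserves null sets. It also holds for complete control-affine systems with compact control set that are analytic, or smooth with constant Lie rank. For a planar flow as above, every connected set with negligible boundary satisfies the condition. For a bracket-generating system as above every set does, and the boundary locally has dimension smaller than that of the space.

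## 1. Introduction

Krener's theorem [10] says that the attainable sets of a bracket-generating control system have dense interior. It does not bound the size of their boundary, which matters when the state is described by a density, as in [9]. We answer the following question for two classes of dynamics.

*For which $S\subset\mathbb R^n$ does the set $S^t$ of points reached from $S$ within time $t$ have negligible boundary for all $t>0$?*

The best earlier answer known to us is due to Boarotto, Caravenna, Rossi and Vittone. Call $x$ a *Lebesgue point* of $S^c$ if $\mathscr L^n(B(x,r)\setminus S)/\mathscr L^n(B(x,r))\to1$ as $r\to0$. They prove in [4, Theorem 1] that $\mathscr L^n(\partial(S^t))=0$ if $S$ evolves along a Lipschitz vector field and

$$\mathscr L^n(\partial S)=0,\qquad \mathscr H^{n-1}\text{-a.e. point of }\partial S\text{ is not a Lebesgue point of }S^c. \tag{1.1}$$

Neither half of (1.1) is necessary (Example 6). We find the exact condition in the two settings below. The first contains all Lipschitz vector fields.

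**(A) One vector field.** The field $v$ on $\mathbb R^n$ is continuous, its Cauchy problems have unique solutions defined on $\mathbb R$, and its flow maps $\Phi_\tau$ send negligible sets to negligible sets. We put
$$S^t=\bigcup_{0\le\tau\le t}\Phi_\tau(S),\qquad d(x,z)=\inf\{|\tau|:\Phi_\tau(x)=z\}\in[0,\infty].$$

For the second setting, a *smooth system* is an equation
$$\dot x=\sum_{i=1}^m u_i(\tau)f_i(x) \tag{1.2}$$
with $C^\infty$ fields $f_i$, not all zero, together with a compact control set $U\subset\mathbb R^m$. We always assume *completeness*: solutions exist globally for every bounded measurable $u$ with values in $\mathbb R^m$. We normalize $U$ so that it contains $0$, spans $\mathbb R^m$ and lies in the closed unit ball. It need not be convex or symmetric, so systems with drift and switching systems are included.

Now $S^t$ is the set reached from $S$ within time $t$ by $U$-valued controls, and $S^\infty=\bigcup_tS^t$. The distance $d(x,z)$ is the infimum of $\int|u|$ over all $\mathbb R^m$-valued controls steering $x$ to $z$. The *rank* at $x$ is the dimension of the span at $x$ of the $f_i$ and their iterated brackets.

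**(B) A control system.** We are given a smooth system. The open set $\Omega$ on which the rank takes its maximal value $k$ has negligible complement and is invariant under the flows of the $f_i$.

Condition (B) holds if the rank is constant. It also holds if the $f_i$ are analytic: then $\Omega^c$ lies in the zero set of a nonzero analytic function, and the rank is constant along trajectories by Nagano's theorem [12].

In both settings the *orbits* are the classes of the relation $d<\infty$. We write $\mathcal O(E)$ for the union of the orbits that meet $E$.

**Definition 1 (Transversal boundary).** Let $S^\sharp$ be the set of points $x$ such that $d(z_i,S)\to0$ whenever $|z_i-x|\to0$. The *transversal boundary* of $S$ is
$$\partial_{\rm tr}S=\overline S\setminus S^\sharp\subset\partial S.$$

**Theorem 1.** *Assume (A) or (B), and let $S\subset\mathbb R^n$ be any set. Then*
$$\mathscr L^n\big(\partial(S^t)\setminus\mathcal O(\partial_{\rm tr}S)\big)=0\qquad\text{for all }t\in(0,\infty). \tag{1.3}$$
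*Moreover, the following are equivalent:*

- *(a) $\mathscr L^n(\partial(S^t))=0$ for all $t\in(0,\infty)$;*
- *(b) $\mathscr L^n(\partial(S^t))=0$ for a sequence of positive times tending to $0$;*
- *(c) $\mathscr L^n(\mathcal O(\partial_{\rm tr}S))=0$.*

When the rank is $n$ everywhere, $\partial_{\rm tr}S$ is always empty. In this case the proof also gives a local estimate, for which (B) is not needed.

**Theorem 2.** *Consider a smooth system and a compact set $K$ at each point of which the brackets of length at most $s$ span $\mathbb R^n$. There is $\alpha>0$, depending only on $m,s,U$, with the following property. For each $t_0>0$ there is $C$ such that*
$$\mathscr L^n\big(\{z:\operatorname{dist}(z,K\cap\partial(S^t))<\rho\}\big)\le C\rho^\alpha$$
*for all $S\subset\mathbb R^n$, $t\in[t_0,\infty]$ and $\rho\in(0,1]$. In particular, $K\cap\partial(S^t)$ has upper Minkowski dimension at most $n-\alpha$.*

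**Remark 2.** Condition (c) involves neither $U$ nor the direction of time. Hence (a) is independent of both.

**Remark 3.** Condition (c) involves the orbits, but it can often be checked from $S$ alone. Corollary 15 recovers [4, Theorem 1] with a weaker hypothesis than (1.1), which allows hypersurfaces and some sets of density zero along a whole hyperplane. It also extends that theorem to (B), with $\mathscr H^{n-k}$ in place of $\mathscr H^{n-1}$. Corollary 16 shows that, for planar flows as in (A), connectedness can replace the density condition. Corollary 17 treats bounded Lipschitz domains under flows with bounded volume distortion.

The closest earlier results are the following.

- Duprez, Morancey and Rossi [9] proved negligibility for $C^1$ fields and bounded open sets with a uniform interior cone. Boarotto and Rossi [5] treated $C^{1,1}$ domains. Both results are contained in [4]. That paper also considers time-dependent fields, which we do not.
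- For control systems, Cannarsa and Frankowska [8] and Lorenz [11] obtained interior spheres and epi-Lipschitz boundaries, respectively, under additional assumptions on the dynamics or on the initial set and the time.
- Negligibility of sub-Riemannian spheres follows from volume doubling [13] and annular decay in length spaces [6]. Bellettini and Le Donne [3] proved cone and density properties for sets in Carnot groups that are invariant under a half-space of controls. These are the precedents of Theorem 2.

The proof in setting (A) is short. In setting (B) we construct a fixed number of maps close to the identity such that each boundary point outside $\mathcal O(\partial_{\rm tr}S)$ is moved into the interior by one of them. The argument of Steinhaus' theorem on difference sets then gives (1.3). The construction uses nilpotent approximation and a fixed point argument, in the spirit of Sussmann [16].

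Section 2 fixes the tools and Section 3 tests the hypotheses on examples. Section 4 contains the proofs and the corollaries.

## 2. Definitions and preliminary results

Topological notions and $\operatorname{dist}$ are Euclidean unless stated otherwise. On arbitrary sets, $\mathscr L^n$ denotes outer measure. In setting (A) the flow is jointly continuous, by uniqueness, and we put $\Omega=\{v\ne0\}$ and $k=1$. For a smooth system, $k$ and $\Omega$ denote the maximal rank and the set where it is attained, whether or not (B) holds.

A *control* is a bounded measurable map $u:[0,T]\to\mathbb R^m$. Its *length* is $\ell(u)=\int|u|$, and $\Phi^u(x)$ is the endpoint of the solution of (1.2) issuing from $x$. It is *admissible* if it takes values in $U$, and *relaxed* if it takes values in the convex hull of $U$. We write $u*u'$ for $u$ followed by $u'$, and $\check u(\tau)=-u(T-\tau)$.

**Remark 4.** The following facts are standard; see [14, §2.8] and [1, Chapter 8].

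1. $\Phi^u$ is a diffeomorphism with inverse $\Phi^{\check u}$. On each compact set, $\|\Phi^u-\mathrm{id}\|_{C^1}\le C\ell(u)$ when $\ell(u)$ is small.
2. If $x_i\to x$ and $u_i\to u$ weakly\* in $L^\infty(0,T)$, the corresponding trajectories converge uniformly.
3. A control with values in the convex hull of a compact set is a weak\* limit of piecewise constant controls with values in that set.
4. $(S^t)^{t'}=S^{t+t'}$, and $\{x\}^\varepsilon$ consists of the points $\Phi^{\varepsilon u}(x)$ with $u$ admissible on $[0,1]$.

By weak\* compactness and item 2, applied backward in time, every point of $\overline{S^t}$ is reached at time $t$ from $\overline S$ by a relaxed control. Under (B), items 2 and 3 show that the closed set $\Omega^c$ is invariant under all $\Phi^u$. Thus $\Omega$ is a union of orbits, as it is under (A).

Definition 1 gives
$$\partial_{\rm tr}S=\bigcup_{j\ge1}N_j,\qquad N_j=\overline S\cap\overline{\{z:d(z,S)>1/j\}}. \tag{2.1}$$
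Hence $\partial_{\rm tr}S$ is $\sigma$-compact. So is $\mathcal O(\partial_{\rm tr}S)$, by continuity of the flow or by item 2.

**Definition 5 (Charts).** A *chart* is a homeomorphism $(\xi,\pi)$ from an open set $V\subset\Omega$ onto a bounded open box in $\mathbb R^k\times\mathbb R^{n-k}$, of the following kind.

- In setting (A), it is the inverse of $\Theta(\tau,w)=\Phi_\tau(x_0+w)$, for small $\tau$ and small $w\perp v(x_0)$.
- For a smooth system, it is a smooth bi-Lipschitz Frobenius chart for the distribution spanned by the brackets, with leaves given by $\pi=\text{const}$.

The level sets of $\pi$ are called *plaques*.

Countably many charts cover $\Omega$. For smooth systems this is Frobenius' theorem. In (A), the function $\langle\cdot,v(x_0)\rangle$ increases strictly along trajectories near $x_0$, so $\Theta$ is injective, and it is open by invariance of domain. If $v$ is Lipschitz, then $\Theta(\tau,w)-\tau v(x_0)-w$ has arbitrarily small Lipschitz constant near the origin, by Grönwall's inequality. In that case we take the charts bi-Lipschitz (cf. [7]).

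Charts have two properties:

- **(C1)** $\pi$ is constant along every trajectory contained in $V$.
- **(C2)** If $z_i,z_i'\to x\in V$ and $\pi(z_i)=\pi(z_i')$, then $d(z_i,z_i')\to0$.

Both are immediate, except (C2) for smooth systems, which is part of Lemma 12. Under (A) or (B), the orbits in $\Omega$ are the leaves of the resulting foliation; in (B) this is the Rashevsky–Chow theorem. We give each leaf its manifold topology, in which plaques are open.

We finally recall the algebra of iterated integrals. Fix $s\ge1$. Let $\mathbb T$ be the free associative algebra on $e_1,\dots,e_m$, with words longer than $s$ set to zero. Let $\mathfrak g\subset\mathbb T$ be the Lie algebra generated by the $e_i$. Then $G=\exp\mathfrak g$ is a Lie group, closed in $\mathbb T$. Let $\delta_\varepsilon$ be the automorphism of $\mathbb T$ given by $e_i\mapsto\varepsilon e_i$.

The *signature* $\sigma(u)\in G$ of a control is the final value of the solution of $\dot g=g\sum_iu_ie_i$, $g(0)=1$. It satisfies
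$$\sigma(u*u')=\sigma(u)\sigma(u'),\qquad\sigma(\check u)=\sigma(u)^{-1},\qquad\sigma(\varepsilon u)=\delta_\varepsilon\sigma(u),$$
and its coefficients of degree $h$ are bounded by $\ell(u)^h$.

For $x$ in a chart $V$, define a linear map $\Lambda_x:\mathbb T\to\mathbb R^k$ by $\Lambda_x1=\xi(x)$ and $\Lambda_x(e_{i_1}\cdots e_{i_h})=(f_{i_1}\cdots f_{i_h}\xi)(x)$. Iterating the fundamental theorem of calculus $s+1$ times gives the Chen–Fliess expansion
$$|\xi(\Phi^u(x))-\Lambda_x\sigma(u)|\le C\ell(u)^{s+1}, \tag{2.2}$$
uniformly for trajectories in a compact subset of $V$.

Since $U$ spans $\mathbb R^m$, its elements are bracket generating as left-invariant fields on $G$. Put $D=\dim G$. Krener's construction ([10]; [1, proof of Theorem 8.1]) provides $a_1,\dots,a_D\in U$ such that
$$(\tau_1,\dots,\tau_D)\mapsto\exp(\tau_1a_1)\cdots\exp(\tau_Da_D)$$
has invertible differential at some point with $\tau_i>0$ and $\sum\tau_i<1$. Let $g_*$ be the image of that point.

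Inverting this map and padding with the zero control, we obtain an open neighborhood $\mathcal G_0\subset G$ of $g_*$ and admissible controls $w_g$ on $[0,1]$ with
$$\sigma(w_g)=g\qquad(g\in\mathcal G_0).$$
Their switching times depend continuously on $g$. We fix a compact neighborhood $\mathcal G\subset\mathcal G_0$ of $g_*$ and put $w_*=w_{g_*}$. These objects depend only on $m,s,U$.

## 3. Counterexamples

Example 6 shows that (1.1) is not necessary. Examples 7 and 8 concern the hypotheses of Theorem 1, and Example 9 those of Corollary 16. Theorem 1 does not extend to $t=\infty$, by the examples in [4, Section 3]. Below, $\Gamma\subset[0,1]$ is a Cantor set of positive length.

**Example 6 (Condition (1.1) is not necessary).** The boundary of $S=[0,1]\times\Gamma$ has positive area. Yet for $v=(0,1)$ and $t>0$, the set $S^t$ is a finite union of rectangles.

For the density condition, let $n\ge2$ and $\phi_j=\frac14j^{-1/(n+1)}$. Let $S$ be the union of the disjoint open balls with centers $2^{-j}(p,1)$ and radii $2^{-j}\phi_j$, for $j\ge1$ and $p\in\mathbb Z^{n-1}$. Its boundary consists of the spheres and the hyperplane $\{x_n=0\}$. Since $\phi_j\to0$, every point $x$ of the hyperplane is a Lebesgue point of $S^c$. On the other hand, keeping one ball near $x$ for each large $j$,
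$$\int_{B(x,1)}\frac{\operatorname{dist}(y,S^c)}{|y-x|^{n+1}}\,dy\ge c\sum_{j\ge j_0}\phi_j^{n+1}=\infty.$$
By Corollary 15, $\partial(S^t)$ is negligible for every Lipschitz field and every finite $t>0$.

**Example 7 (Small times are needed in (b)).** Let $v=(0,1)$ and $S=([0,1]\times\{-1,1\})\cup(\Gamma\times\{0\})$. For $t\ge2$ the set $S^t$ is a rectangle. For $0<t<1$ its boundary contains $\Gamma\times[0,t]$.

**Example 8 (Without (B), both implications fail).** In the plane take $f_1=(0,1)$, $f_2=(a,0)$ and $U=\{(0,0),(1,0),(0,1)\}$, where $a\ge0$ is smooth and bounded.

First let $a=a(x_2)$ be positive exactly for $x_2<0$, and let $S=\Gamma\times\{0\}$. Moving horizontally at height $-\delta$ gives, for $x\in S$ and $\delta>0$,
$$d(z,x)\le|z_2|+2\delta+|z_1-x_1|/a(-\delta).$$
Hence $\partial_{\rm tr}S=\emptyset$. But $S^t=\Gamma\times[0,t]$, so (c) holds and (a) fails.

Next let $a$ vanish exactly on $\{0\}\times[-1,1]$, and let $S=\{0\}$. Controls of length less than $1$ keep the origin on this segment, so $0\in\partial_{\rm tr}S$. The orbit of $0$ contains a neighborhood of $(0,2)$, so (c) fails. The rank is $2$ off the segment, so (a) holds by Theorem 2.

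**Example 9 (Connectedness is not enough in $\mathbb R^3$).** We adapt the first example of [4]. Let $(p_i)$ be dense in $Q=[0,1]^2\times\{0\}$. Let $S$ be the union of the open $r_i$-neighborhoods of the segments $[0,p_i]$, with $r_i\to0$ so small that the vertical projection of $S$ has area less than $1$. Then $S$ is open and connected, $\partial S$ is negligible, and $Q\subset\overline S$. For $v=(0,0,1)$, the points of $Q$ outside the projection lie in $\partial_{\rm tr}S$, so (c) fails.

## 4. Proof of the main results

We begin with two lemmas on negligible sets.

**Lemma 10.** *Assume (A) or (B), and let $E\subset\Omega$. Suppose that a negligible set $Z$ contains a nonempty open subset of each leaf meeting $E$. Then $\mathcal O(E)$ is negligible.*

*Proof.* Let $y\in\mathcal O(E)$. A finite composition of flows of $v$, or of the $f_i$, takes $y$ into such an open subset; in (B) this is the Rashevsky–Chow theorem on the leaf. The image of $y$ depends continuously on the times in the leaf topology, so the times can be chosen rational. Thus $\mathcal O(E)$ is covered by the preimages of $Z$ under countably many such compositions, and each preimage is negligible. ∎

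**Lemma 11.** *For a smooth system and a bounded Borel set $P$,*
$$\mathscr L^n(\{y\in P:\Phi^u(y)\notin P\})\to0\qquad\text{as }\ell(u)\to0.$$

*Proof.* Choose $F\subset P\subset W$, with $F$ compact, $W$ bounded and open, and $\mathscr L^n(W\setminus F)<\delta$. For small $\ell(u)$ we have $\Phi^u(F)\subset W$, and the Jacobian of $\Phi^{\check u}$ is at most $2$ on $W$. The set in question then lies in $(P\setminus F)\cup\Phi^{\check u}(W\setminus F)$, which has measure at most $3\delta$. ∎

The next lemma replaces an arbitrary control whose signature is close to $g_*$ by an admissible one. Its second part is a classical estimate [13], which here follows from the first.

**Lemma 12.** *Consider a smooth system. Let $K$ be a compact subset of a chart $V$, on which $k$ fixed brackets of length at most $s$ are linearly independent. There are $\varepsilon_0,\kappa,C>0$ with the following properties.*

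1. *Let $x\in K$ and $0<\varepsilon\le\varepsilon_0$, and let $c$ be a control with $\ell(c)\le6$ and $\sigma(c)\in\mathcal G$. Then $\{x\}^\varepsilon$ contains every $p\in V$ such that*
$$\pi(p)=\pi(x),\qquad|\xi(p)-\xi(\Phi^{\varepsilon c}(x))|\le\kappa\varepsilon^s.$$
*In particular, it contains a neighborhood of $\Phi^{\varepsilon c}(x)$ in the plaque of $x$.*
2. *If $x\in K$, $x'\in V$, $\pi(x')=\pi(x)$ and $|x-x'|\le1/C$, then $d(x,x')\le C|x-x'|^{1/s}$.*

*Proof.* Take $\varepsilon_0\le1$ so small that controls of length at most $6\varepsilon_0$ keep a neighborhood of $K$ inside a compact subset of $V$. Let $b_1,\dots,b_k\in\mathfrak g$ be the given brackets, of lengths $h_l\le s$. The corresponding fields form a basis of the tangent space to the plaque. Hence the linear maps $A_x\theta=\Lambda_x\sum_l\theta_lb_l$ of $\mathbb R^k$ have uniformly bounded inverses for $x\in K$.

Put $g=\sigma(c)$ and
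$$g(\theta)=g\exp\Big(\sum_l\varepsilon^{s-h_l}\theta_lb_l\Big).$$
Since $\mathcal G$ is compact, there is $r>0$, independent of $g$ and $\varepsilon$, such that $g(\theta)\in\mathcal G_0$ for $|\theta|\le r$. As $\delta_\varepsilon g=1+O(\varepsilon)$ and $2s\ge s+1$,
$$\delta_\varepsilon g(\theta)=(\delta_\varepsilon g)\exp\Big(\varepsilon^s\sum_l\theta_lb_l\Big)=\delta_\varepsilon g+\varepsilon^s\sum_l\theta_lb_l+O(\varepsilon^{s+1}).$$
Apply (2.2) to $\varepsilon c$ and to $\varepsilon w_{g(\theta)}$. We find that the continuous map
$$H(\theta)=\varepsilon^{-s}\big(\xi(\Phi^{\varepsilon w_{g(\theta)}}(x))-\xi(p)\big)$$
satisfies $|H(\theta)-A_x\theta|\le C_1\varepsilon+\kappa$ for $|\theta|\le r$, with $C_1$ independent of $x,c,p,\varepsilon$.

If $\varepsilon_0$ and $\kappa$ are small, $\theta\mapsto\theta-A_x^{-1}H(\theta)$ therefore maps the closed ball of radius $r$ into itself. Brouwer's theorem gives $\theta$ with $H(\theta)=0$. By (C1), $\Phi^{\varepsilon w_{g(\theta)}}(x)$ also has the same $\pi$-coordinate as $p$. So the two points coincide, and $p\in\{x\}^\varepsilon$.

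For the second part we may assume $x'\ne x$. The point $p=\Phi^{\varepsilon w_*}(x')$ lies in the plaque of $x$, and $|\xi(p)-\xi(\Phi^{\varepsilon w_*}(x))|\le C_2|x-x'|$. Choose $\varepsilon$ with $\kappa\varepsilon^s=C_2|x-x'|$. The first part, with $c=w_*$, gives $d(x,p)\le\varepsilon$. Also $d(x',p)\le\varepsilon$, so $d(x,x')\le2\varepsilon$. ∎

The essential feature of the next statement is that $J$ does not depend on $\varepsilon$.

**Proposition 13.** *Given $m,s,U$, there are $\eta\in(0,1)$, controls $c_1,\dots,c_J$ of length at most $2$, and an index $j(u)$ for each control $u$ with $\ell(u)\le1$, such that the following holds.*

*Consider a smooth system and a compact set $K\subset\Omega$ on which the brackets of length at most $s$ have rank $k$. There is $\varepsilon_0(K)>0$ such that, for $x\in K$, $0<\varepsilon\le\varepsilon_0(K)$ and $\ell(u)\le1$, the conditions*
$$d(x,x')<\eta\varepsilon,\qquad d(\Phi^{\varepsilon u}(x'),z)<\eta\varepsilon,\qquad d(\Phi^{\varepsilon c_{j(u)}}(z),p)<\eta\varepsilon$$
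*imply $p\in\{x\}^\varepsilon$.*

*Proof.* The set $\Sigma=\{\sigma(u):\ell(u)\le1\}$ has compact closure in $G$. By uniform continuity there is $\delta>0$ such that
$$\gamma_0\,g\,\gamma_1\,(g')^{-1}g_*\,\gamma_2\in\mathcal G$$
whenever $g,g'\in\Sigma$, $|g-g'|<\delta$, and the $\gamma_i\in G$ satisfy $|\gamma_i-1|<\delta$.

Choose $u_1,\dots,u_J$ of length at most $1$ and indices $j(u)$ such that $|\sigma(u)-\sigma(u_{j(u)})|<\delta$. Put $c_j=\check u_j*w_*$. Choose $\eta\in(0,1)$ so that controls of length less than $\eta$ have signature at distance less than $\delta$ from $1$.

The three pairs of points in the statement are joined by controls $\varepsilon r_0,\varepsilon r_1,\varepsilon r_2$ with $\ell(r_i)<\eta$. The control
$$c=r_0*u*r_1*c_{j(u)}*r_2$$
then satisfies $\ell(c)\le6$, $\sigma(c)\in\mathcal G$ and $\Phi^{\varepsilon c}(x)=p$. Since $K$ is a finite union of compact sets as in Lemma 12, that lemma concludes the proof. ∎

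**Lemma 14.** *Assume (B). If $x\in S^\sharp\cap\Omega$ and $u$ is a relaxed control on $[0,t]$, then $\Phi^u(x)\in(S^t)^\sharp$.*

*Proof.* The trajectory is a compact subset of $\Omega$. Subdividing $[0,t]$ and using Remark 4(4), we may assume that it lies in one chart $V$.

Let $z_i\to y:=\Phi^u(x)$. Then $z_i'=\Phi^{\check u}(z_i)\to x$, so there are $x_i\in S$ with $d(x_i,z_i')\to0$. In particular $x_i\to x$. Take admissible controls $u_i\to u$ weakly\*, and put $y_i=\Phi^{u_i}(x_i)\in S^t$. Then $y_i\to y$.

For large $i$, the trajectories from $z_i$ to $z_i'$, from $z_i'$ to $x_i$, and from $x_i$ to $y_i$ all lie in $V$. Hence $\pi(z_i)=\pi(y_i)$ by (C1), and $d(z_i,y_i)\to0$ by (C2). ∎

**Proof of Theorem 1.** Write $N=\partial_{\rm tr}S$. Clearly (a) implies (b), and (1.3) shows that (c) implies (a). It remains to prove (1.3) and that (b) implies (c).

*Step 1: (1.3) in setting (A).* Consider the Borel set $P=\partial(S^t)\setminus\mathcal O(N)$, and let $y\in P$. By continuity of the flow and compactness of $[0,t]$, we have $y=\Phi_\tau(x)$ with $x\in\overline S$ and $\tau\in[0,t]$. Since $y\notin\mathcal O(N)$, the point $x$ lies in $S^\sharp$.

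If $0<\tau'<t$, every $z$ near $x$ satisfies $d(z,S)<\min(\tau',t-\tau')$, and so $\Phi_{\tau'}(z)\in S^t$. Thus $\Phi_{\tau'}(x)\in\operatorname{int}(S^t)$. Distinguishing $\tau\le t/2$ from $\tau>t/2$, we get $P=P_+\cup P_-$, where
$$P_\pm=\{y\in P:\Phi_{\pm\varepsilon}(y)\in\operatorname{int}(S^t)\text{ for all }\varepsilon\in(0,t/2)\}.$$
These sets are Borel, because the condition is open when $\varepsilon$ is restricted to a compact interval.

Since $P$ misses $\operatorname{int}(S^t)$, the sets $\Phi_\varepsilon(P_+)$, $0<\varepsilon<t/2$, are pairwise disjoint. There are uncountably many, so one of them is negligible, and then so is $P_+$. The same argument applies to $P_-$.

*Step 2: (1.3) in setting (B).* Since $\Omega^c$ is negligible, it suffices to show that
$$P=(K\cap\partial(S^t))\setminus\mathcal O(N)$$
is negligible for each compact $K\subset\Omega$. Fix a compact neighborhood $K'\subset\Omega$ of $K$, and $s$ such that Proposition 13 applies to $K'$. Let $0<\varepsilon<\min(t,\varepsilon_0(K'))$.

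Let $y\in P$. A relaxed trajectory reaches $y$ at time $t$ from a point of $\overline S$. That point lies on the orbit of $y$, hence in $S^\sharp\cap\Omega$. By Lemma 14, the position $y'$ at time $t-\varepsilon$ belongs to $(S^{t-\varepsilon})^\sharp$. Rescaling the last part of the control, we have $y=\Phi^{\varepsilon u}(y')$ with $\ell(u)\le1$. Put $j=j(u)$.

For every $x'$ in a small neighborhood of $y'$ there is $x\in S^{t-\varepsilon}$ with $d(x,x')<\eta\varepsilon$. By Remark 4(1), $x\in K'$ provided $\varepsilon$ is small, independently of $y$. Proposition 13, with $z=\Phi^{\varepsilon u}(x')$ and $p=\Phi^{\varepsilon c_j}(z)$, gives
$$\Phi^{\varepsilon c_j}\circ\Phi^{\varepsilon u}(x')\in\{x\}^\varepsilon\subset S^t.$$
The map on the left is a homeomorphism. Therefore $\Phi^{\varepsilon c_j}(y)$ is an interior point of $S^t$, and it is not in $P$. We have proved that, for all small $\varepsilon$,
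$$\mathscr L^n(P)\le\sum_{j=1}^J\mathscr L^n(\{y\in P:\Phi^{\varepsilon c_j}(y)\notin P\}).$$
By Lemma 11 the right-hand side tends to $0$ with $\varepsilon$.

*Step 3: (b) implies (c).* Fix a set $N_j$ from (2.1), and choose $0<t\le1/(2j)$ with $\partial(S^t)$ negligible. We claim that
$$(N_j)^t\subset\partial(S^t).$$
Let $x\in N_j$. Let $\Psi=\Phi_\tau$ with $\tau\in[0,t]$ in setting (A), or $\Psi=\Phi^u$ with $u$ admissible on $[0,t]$ in setting (B). By continuity, $\Psi(x)\in\overline{S^t}$. There are also $z_i\to x$ with $d(z_i,S)>2t$. Then $d(\Psi(z_i),S)>t$, so $\Psi(z_i)\notin S^t$. This proves the claim.

Thus $(N_j)^t$ is negligible. In setting (A), so is
$$\mathcal O(N_j)=\bigcup_{l\in\mathbb Z}\Phi_{lt}\big((N_j)^t\big).$$
In setting (B), Lemma 12 shows that $(N_j)^t$ contains a nonempty open subset of every leaf meeting $N_j\cap\Omega$. By Lemma 10, $\mathcal O(N_j\cap\Omega)$ is negligible. The remaining orbits lie in the negligible set $\Omega^c$. ∎

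**Proof of Theorem 2.** We use the iteration familiar from annular decay estimates [6], with Proposition 13 in place of doubling. Here $k=n$, so Lemma 12 shows that $d(\cdot,E)$ is continuous on $\Omega$ for every set $E$.

Let $K'$ be a compact neighborhood of $K$ on which the brackets of length at most $s$ span $\mathbb R^n$. Choose $0<\varepsilon_1\le\min(t_0,\varepsilon_0(K'))$ so that $\{d(\cdot,K)\le3\varepsilon_1\}\subset K'$, and so that $\Phi^u$ has Jacobian at most $2$ on $K'$ whenever $\ell(u)\le2\varepsilon_1$. For $r\le3\varepsilon_1$ put
$$P=K\cap\partial(S^t),\qquad P_r=\{z:d(z,P)<r\},\qquad\mu(r)=\mathscr L^n(P_r).$$
The sets $P_r$ are open.

Let $\varepsilon\le\varepsilon_1$ and $z\in P_{\eta\varepsilon}$. By continuity of $d$ there is $y\in S^t$ with $d(y,z)<\eta\varepsilon$. Write $y=\Phi^{\varepsilon u}(x)$ with $x\in S^{t-\varepsilon}$ and $\ell(u)\le1$; if $t=\infty$, take $u=0$. Then $d(x,K)\le3\varepsilon$, so $x\in K'$.

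Apply Proposition 13 with $x'=x$ and $j=j(u)$. It shows that $S^t$ contains the open $d$-ball of radius $\eta\varepsilon$ about $\Phi^{\varepsilon c_j}(z)$. By continuity of $d$, this ball misses $P$. Since $\ell(c_j)\le2$, we obtain
$$\Phi^{\varepsilon c_j}(z)\in P_{3\varepsilon}\setminus P_{\eta\varepsilon}.$$
Taking preimages and summing over $j$ gives $\mu(\eta\varepsilon)\le2J\,(\mu(3\varepsilon)-\mu(\eta\varepsilon))$, that is,
$$\mu(\eta\varepsilon)\le\frac{2J}{2J+1}\,\mu(3\varepsilon).$$
Iterating from $\mu(3\varepsilon_1)\le\mathscr L^n(K')$, we get
$$\mu(r)\le Cr^\beta,\qquad\beta=\frac{\log(1+\frac1{2J})}{\log(3/\eta)}.$$
For small $\rho$, Lemma 12 puts the Euclidean $\rho$-neighborhood of $P$ inside $P_{C\rho^{1/s}}$. This proves the estimate with $\alpha=\beta/s$, and the remaining $\rho\le1$ are covered by enlarging $C$. No constant depends on $S$ or on $t\ge t_0$. ∎

We turn to conditions on $S$ that imply (c). Fix a countable cover of $\Omega$ by charts. In each chart $V$, consider the open coordinate boxes $W\Subset V$ with rational vertices, and put
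$$N_W=\{x\in\overline S\cap W:\pi(x)\notin\operatorname{int}\pi(S\cap W)\},\qquad F_W=\pi(N_W).$$
These sets are $\sigma$-compact, and
$$\partial_{\rm tr}S\cap\Omega\subset\bigcup_WN_W,\qquad W\cap\pi^{-1}(F_W)\cap\operatorname{int}S=\emptyset. \tag{4.1}$$
The second relation holds because $\pi$ is open, and it gives $N_W\subset\partial S$. For the first, let $x\in\overline S\cap V$ belong to no $N_W$, and let $z_i\to x$. For each $W\ni x$ we eventually have $\pi(z_i)\in\pi(S\cap W)$. So there are $x_i\in S$ with $x_i\to x$ and $\pi(x_i)=\pi(z_i)$ for large $i$. By (C2), $x\in S^\sharp$.

**Corollary 15.** *Assume (B), or (A) with $v$ Lipschitz (so that $k=1$). Let $\mathscr L^n(\partial S)=0$. Suppose that $\mathscr H^{n-k}$-a.e. $x\in\partial S$ satisfies at least one of the following conditions:*

1. *$x$ is not a Lebesgue point of $S^c$;*
2. *for some $\lambda>0$,*
$$\int_{B(x,1)}\frac{\operatorname{dist}(y,S^c)^\lambda}{|y-x|^{n+\lambda}}\,dy=\infty;$$
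3. *$x$ lies in the image of one of a fixed countable family of Lipschitz maps from open subsets of $\mathbb R^{n-k}$ into $S$;*
4. *in setting (B) only: $x$ lies in one of a fixed countable family of $C^\infty$ submanifolds contained in $S$, of any dimensions.*

*Then $\mathscr L^n(\partial(S^t))=0$ for all $t\in(0,\infty)$.*

Condition 1 alone, applied to $\pm v$, gives [4, Theorem 1]. Condition 4 covers all closed semialgebraic sets in setting (B).

*Proof.* The part of $\mathcal O(\partial_{\rm tr}S)$ outside $\Omega$ is negligible: in (B) by assumption, and in (A) because it lies in $\partial S$. If $k=n$, all $N_W$ are empty and (c) follows from (4.1).

Otherwise put $q=n-k$. It suffices to prove $\mathscr L^q(F_W)=0$ for each $W$. Indeed, the charts are bi-Lipschitz, so $Z=\bigcup_W\pi^{-1}(F_W)$ is then negligible, and (4.1) and Lemma 10 give (c). The exceptional $\mathscr H^q$-null set has negligible projection. We check the same for the points $x\in N_W$ of each type.

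*Type 1.* If $\pi(x)$ is a density point of $F_W$, then $\operatorname{int}S$ has density zero at $x$, by (4.1) and the bi-Lipschitz property of the chart. Since $\partial S$ is negligible, $x$ is then a Lebesgue point of $S^c$. So points of type 1 project to points of $F_W$ that are not density points, and these form a negligible set.

*Type 2.* We use the integral of Marcinkiewicz [15, Chapter I]. The closed set $F=\mathbb R^q\setminus\operatorname{int}\pi(S\cap W)$ contains $F_W$ and has bounded complement. Put
$$I_\lambda(\zeta)=\int_{\mathbb R^q}\frac{\operatorname{dist}(\zeta',F)^\lambda}{|\zeta'-\zeta|^{q+\lambda}}\,d\zeta'.$$
Fubini's theorem gives $\int_FI_\lambda\le C_\lambda\mathscr L^q(F^c)$, so $I_\lambda$ is finite a.e. on $F$.

For $y$ near $x$, the open ball about $y$ of radius $\operatorname{dist}(y,S^c)\le|y-x|$ lies in $S\cap W$. Hence $\operatorname{dist}(y,S^c)\le C\operatorname{dist}(\pi(y),F)$. Integrating first in $\xi$, we see that the integral in condition 2 is finite whenever $I_\lambda(\pi(x))$ is. Its integrand is nonincreasing in $\lambda$, so only the countably many values $\lambda=1/j$ need be considered.

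*Type 3.* Let $g$ be one of the maps, and let $h=\pi\circ g$ on the open set $g^{-1}(W)$. If $h$ has an invertible differential at $p$, then $h(p)$ is interior to the image of $h$, by Brouwer's theorem. In that case $g(p)\notin N_W$. The other points $p$ have negligible image under $h$, by Rademacher's theorem and the area formula.

*Type 4.* Let $M\subset S$ be one of the submanifolds. The restriction of $\pi$ to $M\cap W$ is not a submersion at any point of $M\cap N_W$. By Sard's theorem, $\pi(M\cap N_W)$ is negligible. ∎

**Corollary 16.** *Assume (A) with $n=2$. If $S$ is connected and $\mathscr L^2(\partial S)=0$, then $\mathscr L^2(\partial(S^t))=0$ for all $t\in(0,\infty)$.*

*Proof.* All but countably many points of $F_W\subset\mathbb R$ are accumulation points of $F_W$ from both sides. Let $\zeta=\pi(x)$, with $x\in N_W$, be such a point. By the definition of $F_W$, it is also a limit from both sides of points outside $\pi(S\cap W)$.

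Suppose that the arc $W\cap\pi^{-1}(\zeta)$ contains points $p_-,p_+\notin\overline S$ with $\xi(p_-)<\xi(x)<\xi(p_+)$. Choose $\zeta_-<\zeta<\zeta_+$ outside $\pi(S\cap W)$ and close to $\zeta$. Then the boundary of the coordinate rectangle
$$(\xi(p_-),\xi(p_+))\times(\zeta_-,\zeta_+)$$
misses $S$. The rectangle contains $x\in\overline S$, so it meets $S$, and by connectedness it contains $S$. Letting $\zeta_\pm\to\zeta$ gives $F_W=\{\zeta\}$, a contradiction.

Hence the part of the arc on one side of $x$ lies in $\overline S$, and so in $\partial S$ by (4.1). Let $Z$ be the union of $\partial S$ and the countably many exceptional plaques. These are $C^1$ arcs, so $Z$ is negligible. By Lemma 10, $\mathcal O(\partial_{\rm tr}S\cap\Omega)$ is negligible. The rest of $\mathcal O(\partial_{\rm tr}S)$ lies in $\partial S$, so (c) holds. ∎

The last corollary applies, for instance, to bounded log-Lipschitz fields with bounded divergence. Its treatment of tangential trajectories is a version of an observation of Bardos [2].

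**Corollary 17.** *Assume (A) with $n\ge2$, and suppose that $\mathscr L^n(\Phi_\tau(E))\le M\mathscr L^n(E)$ for all sets $E$ and all $\tau\in[0,1]$. If $S$ is a bounded Lipschitz domain, then $\mathscr L^n(\partial(S^t))=0$ for all $t\in(0,\infty)$.*

*Proof.* Since $\mathcal O(E)=\bigcup_{l\in\mathbb Z}\Phi_l(E^1)$, it suffices to show that $(\partial_{\rm tr}S)^1$ is negligible. Covering $[0,1]$ by at most $2/r$ intervals of length $r\le1$ gives
$$\mathscr L^n(E^1)\le\frac{2M}{r}\,\mathscr L^n(E^r). \tag{4.2}$$
For $x\in\partial S$ and $E_{x,r}=\partial S\cap B(x,r)$, it follows that $\mathscr L^n((E_{x,r})^1)\le Cr^{n-1}$. Hence $E^1$ is negligible for every $\mathscr H^{n-1}$-null set $E\subset\partial S$. By Rademacher's theorem we need only consider points $x$ at which $\partial S$ has a tangent plane.

If $v(x)$ is not tangent, the trajectory through $x$ lies in the open set $S$ for all small times of one sign. Then $x\in S^\sharp$.

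Let $T$ be the set of points at which $v$ is tangent, possibly zero. For $x\in T$, the set $(E_{x,r})^r$ lies within $Cr$ of $x$ and within $o(r)$ of the tangent plane. By (4.2), $\mathscr L^n((E_{x,r})^1)=o(r^{n-1})$.

Given $\delta>0$, Vitali's covering lemma provides small balls $B(x_i,r_i)$, centered in $T$ and covering $T$, such that the $B(x_i,r_i/5)$ are disjoint and $\mathscr L^n((E_{x_i,r_i})^1)\le\delta r_i^{n-1}$. Since $\partial S$ is Lipschitz, $\sum_ir_i^{n-1}\le C\mathscr H^{n-1}(\partial S)$. Thus $\mathscr L^n(T^1)\le C\delta\,\mathscr H^{n-1}(\partial S)$, and we let $\delta\to0$. ∎
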